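\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\d{{\rm d}}
\def\U{{\mathcal U}}
\def\Pn{{\mathbb P_n}}
\def\vt{\vartheta}
\def\<{\langle}
\def\>{\rangle}

\begin{document}
\title{\bf Efficiency of nonparametric maximum likelihood from the information operator alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many semiparametric models, the information operator for an unknown measure $\eta$ is multiplication by a function $\gamma$ plus an integral operator. We show that this operator determines the first-order behaviour of nonparametric maximum likelihood. The results cover all likelihoods that consist of point masses and a factor smooth in total variation. The measure may live on any Polish space, and no Donsker, entropy or bounded variation condition is imposed. If the model is locally identifiable and $\int\gamma^{-1}\d\eta<\infty$, the likelihood has a local maximizer that is efficient for the Euclidean parameter and for every bounded linear functional of $\eta$. For continuous $\eta$, the two conditions are necessary for all these quantities to have regular estimators of any kind. The local maximizer is global if the log-likelihood is concave, and also for identifiable models in the class of Mao (2018) whose multiplier stays away from zero. We give applications to transformation and frailty models, Gibbs point processes and mixtures.
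\end{abstract}

\section{Introduction}
In a smooth parametric model, the information matrix settles the large-sample theory of maximum likelihood. If it is non-singular, the likelihood has an efficient local maximizer \citep{cramer}. If the parameter is also identifiable and ranges over a compact set, that maximizer is the global one \citep{wald}. If the matrix is singular, some linear function of the parameter has no regular estimator.

Much less is known when a Euclidean parameter $\theta$ is accompanied by an unknown measure $\eta$. \citet{mao} observed that many log-likelihoods in this setting have the form
\begin{equation}\label{eq:mao}
r(\theta)+f\left\{\int g(u;\theta)\d\eta(u)\right\}+L(\log\dot\eta),
\end{equation}
where $\dot\eta$ is the density of $\eta$ and $L$ is linear. He showed that the information operator for $\eta$ is then
\begin{equation}\label{eq:maoop}
a\mapsto\gamma(\cdot)a(\cdot)+\int\kappa(\cdot,u)a(u)\d\eta(u),
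\end{equation}
with explicit $\gamma$ and $\kappa$. A model belongs to his Category 1 if the multiplier $\gamma$ is bounded above and away from zero, and to Category 2 if $\gamma\equiv0$. In Category 1, local identifiability makes the efficient information positive. This leaves open whether maximum likelihood attains the information bound, and it leaves out multipliers that are positive but approach zero.

Existing proofs that the bound is attained are of two kinds.
\begin{description}
\item[] Empirical process arguments. The likelihood equations are linearized in a fixed Banach space, over which the scores must form a Donsker class \citep[\S25.12]{vdv98}. Examples are \citet{vdv94}, \citet{murphy95}, \citet{mrv}, \citet{parner}, \citet{klf} and \citet{zl06}. The broadest result of this kind known to us is that of \citet{zl10}, for measures on an interval under bounded variation conditions. Such conditions concern the roughness of $g$ in $u$ and the dimension of $u$, neither of which can be read from the information bound.
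\item[] Arguments for particular problems. \citet{gvw} treat biased sampling on general spaces by reducing it to finitely many equations. \citet{br} avoid smoothness conditions for mixtures with some direct observations by passing to a sieve estimator. For entropic optimal transport, \citet{rs} and \citet{gh} obtain parametric rates and limit laws with bounded measurable costs, by linearizing a concave dual problem in an empirical norm.
\end{description}

In this paper, we prove analogues of all three parametric statements for a class of likelihoods that extends \eqref{eq:mao}. The part of non-singularity is played by local identifiability together with
\begin{equation}\label{eq:key}
\int\gamma^{-1}\d\eta<\infty .
\end{equation}
Theorem~\ref{thm:local} shows that these conditions yield an efficient local maximizer, and that no estimator can be regular for all bounded functionals without them. Integrability conditions like \eqref{eq:key} are familiar for the product-limit estimator \citep{gill} and in biased sampling \citep{gvw}. Here \eqref{eq:key} is shown to be the exact requirement throughout the class, including models that are in neither category. Theorem~\ref{thm:global} gives conditions under which the local maximizer is global. They require no concavity and no topology on the set of measures.

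We borrow the use of an empirical norm from \citet{rs} and \citet{gh}. Two further steps are needed. The first is to work in $L_2(\gamma^{-1}\eta)$, where the information operator is the identity plus a compact operator even if \eqref{eq:maoop} has no bounded inverse. The second is to match each discrete competitor, however irregular, with a member of the model whose Kullback--Leibler divergence controls it.

\section{The general theorems}
Let $O_1,\ldots,O_n$ be independent copies of $O\sim P$, with empirical measure $\Pn$. Let $\eta$ be a finite measure on a space $\U$. Both $\U$ and the sample space are Polish. Each observation determines a finite counting measure $N$ on $\U$, which records the points that are seen exactly. In every example of \citet{mao}, $L(a)=\int a\,\d N$ for such an $N$.

The parameter $\vt=(\theta,\eta)$ ranges over $\Theta\times H$, where $\Theta\subset\mathbb R^p$ is compact and convex and $H=\{\eta:c_1\le\eta(\U)\le c_2\}$. The true value $\vt_0=(\theta_0,\eta_0)$ has $\theta_0$ interior to $\Theta$ and $0\le c_1<\eta_0(\U)<c_2$. Write $\mathcal T$ for the set of $\vt\in\Theta\times H$ with $\eta$ equivalent to $\eta_0$. We assume that the mean measure of $N$ is dominated by $\eta_0$ and that
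\begin{equation}\label{eq:model}
\log\frac{\d P_\vt}{\d P}=F(\vt)-F(\vt_0)+\int\log\frac{\d\eta}{\d\eta_0}\,\d N,\qquad\vt\in\mathcal T,
\end{equation}
where the data-dependent function $F$ is defined on all of $\Theta\times H$. Let $\U_n$ be the set of observed points and $\bar N=\Pn N$. The nonparametric log-likelihood is
\[
\ell_n(\vt)=\Pn F(\vt)+\int\log\eta\{u\}\,\d\bar N(u),\qquad \eta\mbox{ carried by }\U_n .
\]

It is convenient to regard $\vt$ as a signed measure on the disjoint union $\U^+=\{1,\ldots,p\}\cup\U$, with mass $\theta_j$ at $j$. Then $\vt\phi=\int\phi\,\d\vt$ covers both the components of $\theta$ and the linear functionals of $\eta$. Let $\lambda$ be counting measure on $\{1,\ldots,p\}$ plus $\eta_0$. We say that $F$ has derivative $F_1$ if
\[
\frac{\partial}{\partial t}F\{\vt+t(\vt'-\vt)\}=\int F_1\{\vt+t(\vt'-\vt);u\}\,\d(\vt'-\vt)(u)
\]
for all $\vt,\vt'\in\Theta\times H$ and $t\in[0,1]$. Higher derivatives $F_k(\vt;u_1,\ldots,u_k)$ are defined by iteration.

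\begin{condition}[Smoothness]\label{c:smooth}
The function $F$ has derivatives $F_1,\ldots,F_4$, symmetric in the $u_j$, and all five functions are jointly measurable. Their absolute values and $N(\U)$ are bounded by a function $V(O)\ge1$ with $\sup_{\vt\in\mathcal T}E_\vt V^3<\infty$.
\end{condition}

Only measurability is asked of these functions in $u$. Define
\[
\gamma_\vt(u)=-E_\vt F_1(\vt;u),\qquad\gamma=\gamma_{\vt_0},\qquad\kappa(u,u')=-PF_2(\vt_0;u,u'),
\]
and let the joint score operator be
\[
Bh=\int F_1(\vt_0;u)h(u)\,\d\lambda(u)+\int h\,\d N .
\]
For \eqref{eq:mao}, the restrictions of $\gamma$ and $\kappa$ to $\U$ are the functions in \eqref{eq:maoop}. The next lemma is the calculation of \citet[Theorem 1]{mao} in the present setting. It identifies the multiplier as the rate at which exact observations occur.

\begin{lemma}\label{lem:info}
Under Condition~\ref{c:smooth}, $E_\vt N=\gamma_\vt\eta$ on $\U$ for every $\vt\in\mathcal T$ with $c_1<\eta(\U)<c_2$, and $\gamma=0$ on $\{1,\ldots,p\}$. For bounded $h$, $PBh=0$ and
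\begin{equation}\label{eq:info}
P(Bh)^2=\int_\U\gamma h^2\d\eta_0+\iint\kappa(u,u')h(u)h(u')\,\d\lambda(u)\d\lambda(u').
\end{equation}
\end{lemma}
\begin{proof}
Consider the paths $\{\theta,(1+th)\eta\}$ and $\vt_0+th\lambda$ for small $t$. The first two derivatives of the log-likelihood along them are bounded by a multiple of $V$. The moment bound makes the second derivative and the squared score uniformly integrable. The paths are therefore differentiable in quadratic mean, and the total probability can be differentiated twice under the integral sign. The first derivative gives the first three claims, and the second gives \eqref{eq:info}.
\end{proof}

Put $\rho=1/\gamma$ on $\U$ and $\rho=1$ on $\{1,\ldots,p\}$, and let $\mu=\rho\lambda$. Then \eqref{eq:key} says that $\mu$ is finite. In that case $\mathbb R^p\times L_2(\gamma\eta_0)=\{\rho b:b\in L_2(\mu)\}$ embeds continuously in $L_1(\lambda)$, so $B$ and \eqref{eq:info} extend to this space.

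\begin{condition}[Information]\label{c:info}
The integral $\int_\U\gamma^{-1}\d\eta_0$ is finite, and $B$ is one-to-one on $\mathbb R^p\times L_2(\gamma\eta_0)$.
\end{condition}

In Category 1, this reduces to the local identifiability condition of \citet{mao}. Write $\<\cdot,\cdot\>$ for the inner product of $L_2(\mu)$, and define
\begin{equation}\label{eq:J}
Jb(u)=I(u\in\U)b(u)+\int\kappa(u,u')b(u')\,\d\mu(u').
\end{equation}
By \eqref{eq:info}, $\<b,Jb\>=P\{B(\rho b)\}^2$. Under Condition~\ref{c:info}, $J$ is non-negative, one-to-one, and a compact perturbation of the identity. Hence $J\ge c$ for some $c\in(0,1]$. The derivative of $\vt\phi$ in the direction $\rho b$ is $\<\phi,b\>$, so the efficient influence function of $\vt\phi$ is $B(\rho J^{-1}\phi)$. Its variance is $\<\phi,J^{-1}\phi\>$.

Let $\eta_n=\rho\bar N$, which is unbiased for $\eta_0$, and let $\mathcal N_\epsilon$ be the set of $\vt$ such that $\eta$ is carried by $\U_n$,
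\[
|\theta-\theta_0|\le\epsilon,\qquad\max_{u\in\U_n}\big|\eta\{u\}/\eta_n\{u\}-1\big|\le\epsilon .
\]
An estimator $T_n$ of $\vt\phi$ is called regular if $n^{1/2}(T_n-\vt\phi)$ has the same limit law under $\vt=\vt_0+n^{-1/2}h\lambda$ for all bounded $h$.

\begin{theorem}\label{thm:local}
Suppose that Condition~\ref{c:smooth} holds.
\begin{description}
\item[](1) Let Condition~\ref{c:info} hold and let $\epsilon>0$ be small enough. With probability tending to one, $\ell_n$ has a unique maximizer $\hat\vt$ in $\mathcal N_\epsilon$, and it is an interior point. For every $\phi\in L_2(\mu)$,
\begin{equation}\label{eq:main}
(\hat\vt-\vt_0)\phi=\Pn B(\rho J^{-1}\phi)+o_p(n^{-1/2}),
\end{equation}
so that $\hat\vt\phi$ is regular and efficient. The remainder is uniform over any class of functions $\phi$ with finite bracketing numbers in $L_2(\mu)$.
\item[](2) If $\eta_0$ has no atoms and Condition~\ref{c:info} fails, then there is a bounded $\phi$ such that $\vt\phi$ has no regular estimator.
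\end{description}
\end{theorem}

Thus, for continuous $\eta_0$, the likelihood equations have an efficient root whenever all bounded functionals can be regularly estimated. Inference can proceed as if the point masses were ordinary parameters, although their number is of order $n$.

\begin{corollary}\label{cor:inf}
Assume Conditions~\ref{c:smooth} and~\ref{c:info}. Let $\hat A$ be the negative Hessian matrix of $\ell_n$ at $\hat\vt$, with respect to $\theta$ and the masses $\eta\{u\}$. Identify $\phi\in L_2(\mu)$ with its vector of values on $\{1,\ldots,p\}\cup\U_n$. Then $\phi^\T\hat A^{-1}\phi\to\<\phi,J^{-1}\phi\>$ in probability. If $\hat\vt_0$ maximizes $\ell_n$ in $\mathcal N_\epsilon$ subject to $\theta=\theta_0$, then $2n\{\ell_n(\hat\vt)-\ell_n(\hat\vt_0)\}$ converges in distribution to $\chi^2_p$.
\end{corollary}

As in Cram\'er's theorem, the root $\hat\vt$ is singled out by its closeness to the truth. To identify it with the global maximizer, we use either concavity or the following condition.

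\begin{condition}[Global behaviour]\label{c:global}\leavevmode
\begin{description}
\item[](a) If $\vt\in\mathcal T$ and $P_\vt=P$, then $\vt=\vt_0$.
\item[](b) There is $\gamma_*>0$ such that $\gamma_\vt\ge\gamma_*$, $\eta_0$-almost everywhere, for all $\vt\in\mathcal T$.
\item[](c) For each $\epsilon>0$, there is a countable measurable partition of $\U$ such that $P|F(\theta,\eta)-F(\theta,\eta')|\le\epsilon$ whenever $\theta\in\Theta$ and $\eta,\eta'\in H$ give equal mass to every cell.
\end{description}
\end{condition}

\begin{theorem}\label{thm:global}
Assume Conditions~\ref{c:smooth} and~\ref{c:info}. Suppose that either $\ell_n$ is concave after a smooth one-to-one change of parameters, or Condition~\ref{c:global} holds. Then, with probability tending to one, $\hat\vt$ is the unique maximizer of $\ell_n$ over all $\vt\in\Theta\times H$ with $\eta$ carried by $\U_n$.
\end{theorem}

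Part (c) places no bound on the number of cells. For this reason it is automatic for likelihoods of the form \eqref{eq:mao}.

\begin{proposition}\label{prop:mao}
Let $F(\vt)=f\{\theta,\int g(u;\theta)\d\eta(u)\}$, where $f$ and $g$ are data-dependent and jointly measurable, and $g$ takes values in a separable Banach space $\mathbb G$. Suppose that $f$ is four times continuously differentiable, and that so is $g$ as a function of $\theta$. Suppose that $N(\U)$ and the norms of $f$, $g$ and these derivatives, at all arguments arising from $\Theta\times H$, are bounded by a function $V_*(O)\ge1$, each moment of which is bounded over $\mathcal T$. Then Conditions~\ref{c:smooth} and~\ref{c:global}(c) hold.
\end{proposition}
\begin{proof}
The chain rule gives Condition~\ref{c:smooth} with $V$ a multiple of $V_*^5$. The map $u\mapsto V_*g(u;\cdot)$ is measurable from $\U$ into the separable space $L_1\{P;C(\Theta;\mathbb G)\}$. Divide that space into countably many Borel sets of diameter at most $\epsilon/c_2$, and take their inverse images as cells. If $\eta$ and $\eta'$ agree on each cell $A$, then
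\[
P|F(\theta,\eta)-F(\theta,\eta')|\le\sum_{A:\,\eta(A)>0}\frac1{\eta(A)}\int_A\!\int_AP\{V_*\|g(u;\theta)-g(u';\theta)\|\}\,\d\eta(u)\d\eta'(u')\le\epsilon .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:cat1}
Suppose that a model as in Proposition~\ref{prop:mao} is identifiable, locally identifiable at $\vt_0$, and of Category 1 uniformly over $\mathcal T$. Then the global maximum likelihood estimator satisfies \eqref{eq:main} for every $\phi\in L_2(\lambda)$.
\end{corollary}

\begin{remark}\label{rem:prob}
Several unknown measures are handled by taking $\U$ to be a disjoint union. If $\eta$ is a probability measure, write it as $\eta'/m$ with $m=\eta'(\U)\in[1/2,3/2]$, and adjoin to $O$ an independent Bernoulli variable with mean $m/2$. The enlarged model has the form \eqref{eq:model} in $(\theta,\eta')$. The added variable affects neither the estimator of $(\theta,\eta)$ nor its information bound.
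\end{remark}

\begin{remark}\label{rem:diag}
The model does not determine $F$ at discrete measures, so some condition like \ref{c:global}(c) is unavoidable. Take a model satisfying all the conditions, with $\eta_0$ continuous, and add $a\sum_u\eta\{u\}^2$ to $F$. This preserves \eqref{eq:model} and every condition except \ref{c:global}(c). The new term is $o_p(1)$ at $\hat\vt$. Moving half of the mass of $\hat\vt$ on $\U$ to one observed point gains $a\eta_0(\U)^2/4+o_p(1)$, at a bounded cost in the other terms. For large $a$, the efficient root is therefore not the global maximizer.
\end{remark}

\section{Applications}
\subsection{Transformation and frailty models with rough covariates}
Let $\U=[0,\tau]$ and let $\eta=\Lambda$ be continuous. Given a censoring time $C$ and a covariate process $Z$, let $N$ be a Poisson process with cumulative intensity $G(x_t)$, where
\[
x_t=\int_0^tY(u)\exp\{\theta^\T Z(u)\}\d\Lambda(u),\qquad Y(u)=I(C\ge u).
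\]
This is the model of \citet{zl06} with external covariates. Assume that $G(0)=0$, that $G$ has five continuous derivatives, and that $\dot G>0$. We require $Z$ only to be bounded and jointly measurable. It may be a bounded function of a diffusion, for instance, which bounded variation conditions exclude. Here
\[
F=\int\{\theta^\T Z(t)+\log\dot G(x_t)\}\d N(t)-G(x_\tau).
\]
Proposition~\ref{prop:mao} applies with the vector of the $x_t$ at the event times and at $\tau$, and with $V_*$ a multiple of $1+N(\U)$. By Lemma~\ref{lem:info}, $\gamma_\vt(t)=E[Y(t)\exp\{\theta^\T Z(t)\}\dot G(x_t)]$ almost everywhere, which lies between two positive multiples of ${\rm pr}(C\ge t)$.

Suppose that
\begin{equation}\label{eq:var}
\int{\rm var}\{Z(u)\mid Y(u)=1\}\,\d\eta_0(u)\mbox{ is positive definite.}
\end{equation}
The law of the data determines $G(x_t)$ and hence $x_t$. Likewise, a direction with zero score leaves $x_t$ unchanged to first order. In both cases we obtain a relation $Y(u)\{v^\T Z(u)+h(u)\}=0$ almost everywhere, which forces $v=0$ and $h=0$ by \eqref{eq:var}. So the model is identifiable, both globally and locally. If ${\rm pr}(C\ge\tau)>0$, the global maximizer over $\Theta\times H$ is efficient by Corollary~\ref{cor:cat1}. If follow-up dwindles to nothing at $\tau$, a local maximizer that is efficient for all bounded functionals exists if and only if
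\[
\int_0^\tau\frac{\d\Lambda_0(t)}{{\rm pr}(C\ge t)}<\infty .
\]

The ordering of time is not needed. Let $\U$ be any Polish space, such as a region of $\mathbb R^d$ or a space of marks, and let $Y$ be an observed indicator field. Given a gamma frailty $\zeta$ with mean one and variance $\sigma>0$, let $N$ be Poisson with intensity $\zeta Y\exp(\beta^\T Z)\eta$. With $\theta=(\beta^\T,\sigma)^\T$ and $m=N(\U)$,
\[
F=\int\beta^\T Z\,\d N+\sum_{0\le k<m}\log(1+k\sigma)-(m+\sigma^{-1})\log\left\{1+\sigma\int Y\exp(\beta^\T Z)\d\eta\right\},
\]
and $\gamma_\vt(u)=E[Y(u)\exp\{\beta^\T Z(u)\}]$. Under \eqref{eq:var}, the first two conditional moments of $N$ identify the parameters globally and locally. If $Z$ is bounded, $\sigma$ is bounded away from zero on $\Theta$, and $\inf_uEY(u)>0$, then Corollary~\ref{cor:cat1} applies. This is a counterpart, on an arbitrary space, of the theorem of \citet{murphy95}.

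\subsection{Gibbs point processes with unknown inhomogeneity}
Suppose that each observation consists of a random window $\mathcal W\subset\U$, whose law is free of $\vt$, and a \citet{strauss} process $N$ on that window. Given $\mathcal W$, the density of $N$ relative to the Poisson process with intensity $\eta$ on $\mathcal W$ is proportional to $\exp\{-\theta S(N)\}$. Here $S$ counts the pairs of points within a fixed distance of each other, $\Theta\subset[0,\infty)$, and $\eta$ is unspecified. Then
\[
F=-\theta S(N)-\log\sum_{k\ge0}\frac1{k!}\int_{\mathcal W^k}\exp\{-\theta S(u_1,\ldots,u_k)\}\,\d\eta(u_1)\cdots\d\eta(u_k).
\]
This likelihood involves integrals of every order against $\eta$, with discontinuous integrands. The series is at least one and can be differentiated term by term. Since ${\rm pr}\{N(\U)=k\}\le c_2^k/k!$, Condition~\ref{c:smooth} holds with $V$ a multiple of $\{1+N(\U)\}^2$. The multiplier lies between $\exp(-c_2){\rm pr}(u\in\mathcal W)$ and ${\rm pr}(u\in\mathcal W)$.

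Assume that $\eta_0$ is continuous and that close pairs occur with positive probability. The score in the direction $(v,h)$ is $-vS(N)+\int h\,\d N$ minus a function of $\mathcal W$. If it vanishes, the configurations with zero, one and two points show in turn that this function, $h$ and $v$ vanish. So Condition~\ref{c:info} is equivalent to
\[
\int\frac{\d\eta_0(u)}{{\rm pr}(u\in\mathcal W)}<\infty .
\]
Moreover, $\ell_n$ is concave in $\theta$ and the $\log\eta\{u\}$, with no constraint on the total mass. The maximum likelihood estimator is thus efficient for the interaction parameter and all bounded functionals of $\eta$ exactly when the last integral is finite.

\subsection{Mixtures with some direct observations}
With probability $\pi\in(0,1)$ we observe $Z\sim\eta$, and otherwise we observe $Y$ with density $\int p(y\mid z)\d\eta(z)$. Suppose that the known kernel is measurable and lies between two positive multiples of a fixed density. After the enlargement in Remark~\ref{rem:prob}, Condition~\ref{c:smooth} holds and $\gamma$ is constant. The direct observations give local identifiability, and $\ell_n$ is concave. The maximizer over distributions on the observed $Z_i$ is therefore efficient.

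The restriction to observed points matters in this generality. Let $\U$ be the set of continuous densities $z$ on $[0,1]$ with $1/2\le z\le10$, and let $p(y\mid z)=z(y)$ and $\pi=1/2$. Let $\eta_0$ be continuous and carried by $\{z:\sup z\le2\}$. Suppose that there are $m$ direct observations. Some $z^*\in\U$ equals $10$ at every observed $Y_j$. An equal mixture of the point mass at $z^*$ and the empirical law of the $Z_i$ has log-likelihood at least $-m\log(2m)+(n-m)\log5$. Any $\eta$ with $\eta(\sup z>2)\le1/20$ has log-likelihood at most $-m\log m+(n-m)\log2.4$. Since $m/n\to1/2$, the first value is eventually larger. So the unrestricted estimator of \citet{kw} is inconsistent for a bounded functional that $\hat\vt$ estimates efficiently.

\section{Remarks}
For a new model, the asymptotic analysis now has three steps. One bounds the derivatives of $F$, computes the intensity $\gamma$ of the exact observations, and checks identifiability. Asymptotic normality, efficiency, variance estimation and the likelihood ratio test then follow without a study of any function class. The bound $c_2$ plays the part of compactness in Wald's theorem. It is immaterial when the conditions hold for every $c_2$ and the unconstrained maximizer has total mass $O_p(1)$.

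Three limitations should be noted. First, for a non-concave likelihood whose multiplier approaches zero, we have proved efficiency only for a local maximizer. Second, Theorem~\ref{thm:local}(2) concerns all bounded functionals at once. When \eqref{eq:key} fails, as it does in Category 2, $\theta$ alone may still be efficiently estimable. Third, Condition~\ref{c:smooth} excludes derivatives that are unbounded in $u$ or $\eta$. An example is the term $\log\eta(A)$ for a small set $A$, which arises under interval censoring.

\appendix
\section*{Appendix}
Throughout, $C$ is a constant that may change from line to line, and the norm of a measure is its total variation. Probabilities are outer where necessary. We use the inequality of \citet{es} in the following form. If $T$ is a square-integrable function of independent variables and $T_i$ does not depend on the $i$th of them, then ${\rm var}(T)\le\sum_iE(T-T_i)^2$.

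Let $X=\int\rho\,\d N$. By \eqref{eq:info}, every bounded $h$ on $\U$ satisfies
\[
P\left(\int h\,\d N\right)^2\le C\int\gamma h^2\d\eta_0+C\left(\int|h|\d\eta_0\right)^2 .
\]
Letting $h$ increase to $\rho$ shows that $PX^2<\infty$ under Condition~\ref{c:info}. Hence $W=V+X$ satisfies $\max_{i\le n}W_i=o_p(n^{1/2})$.

The first part of the next lemma is a standard replacement argument; see \citet{cst} for related expansions. Subscripts on $\Phi$ and $G$ denote derivatives in $\eta$.

\begin{lemma}\label{lem:sample}
(a) Let $\xi_1,\ldots,\xi_s$ be independent random measures and $v=\sum_kE\|\xi_k\|^2$. Suppose that $|\Phi_1|,|\Phi_2|\le1$ on a convex set containing every sum in which each term is $\xi_k$ or $E\xi_k$. Then
\[
\Big|E\Phi\Big(\sum_k\xi_k\Big)-\Phi\Big(\sum_kE\xi_k\Big)\Big|\le Cv,\qquad{\rm var}\,\Phi\Big(\sum_k\xi_k\Big)\le Cv .
\]
(b) Assume Conditions~\ref{c:smooth} and~\ref{c:info}. Let $G(O;\eta)$ be defined for all finite measures, with $|G|,|G_1|,|G_2|\le V$. Then $R_n=\Pn G(\eta_n)-PG(\eta_0)$ satisfies $ER_n^2\le C/n$. If also $|G_3|\le V$, then
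\[
E\{R_n-(\Pn-P)\psi_G\}^2=o(1/n),\qquad\psi_G=G(\eta_0)+\int PG_1(\eta_0;u)\rho(u)\,\d N(u).
\]
Both bounds are uniform in $G$.
\end{lemma}
\begin{proof}
For (a), replace the $\xi_k$ by their means one at a time. In each step the linear term has mean zero, and the remainder is at most $\|\xi_k-E\xi_k\|^2/2$. The variance bound is the Efron--Stein inequality.

For (b), write $\eta_n=\sum_i\xi_i$, where $\xi_i=\rho N_i/n$ has mean $\eta_0/n$ and norm $X_i/n$. Replacing $\xi_1$ by its mean changes $G(O_1;\eta_n)$ by at most $V_1\min\{2,(X_1+PX)/n\}$. Applying (a) conditionally on $O_1$ therefore gives
\begin{equation}\label{eq:bias}
|ER_n|\le C/n,\qquad E\{G(O_1;\eta_n)-G(O_1;\eta_0)\}^2=o(1),
\end{equation}
the second by dominated convergence. Put $\bar V=n^{-1}\sum_{j\ge2}V_j$ and
\[
D=n\Pn G(\eta_n)-\sum_{j\ge2}G(O_j;\eta_n-\xi_1).
\]
The sum subtracted here does not involve $O_1$, and $|D|\le V_1+\bar VX_1$. The Efron--Stein inequality gives ${\rm var}(R_n)\le ED^2/n\le C/n$, which proves the first bound.

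Next, Taylor expansion gives
\[
D=G(O_1;\eta_n)+\int\Big\{n^{-1}\sum_{j\ge2}G_1(O_j;\eta_n-\xi_1;u)\Big\}\rho(u)\,\d N_1(u)+O\{\bar V\min(X_1,X_1^2/n)\}.
\]
The average inside the integral is independent of $O_1$. By the first bound applied to $G_1$, it is within $Cn^{-1/2}$ of $PG_1(\eta_0;u)$ in $L_2$, uniformly in $u$; omitting $O_1$ costs only $O(1/n)$. Minkowski's inequality, \eqref{eq:bias} and dominated convergence now give $E\{D-\psi_G(O_1)\}^2=o(1)$. Apply the Efron--Stein inequality to $R_n-\Pn\psi_G$, and use the bound on $ER_n$.
\end{proof}

We apply part (b) to $F$, $F_1$ and $F_2$ at $\theta=\theta_0$. To extend these to all finite measures, multiply them by a smooth function of $\eta(\U)$ that is supported in $(c_1,c_2)$ and equals one near $\eta_0(\U)$. With probability tending to one, this does not change their values at $\eta_n$.

Let $\vt_n=(\theta_0,\eta_n)$, and let $\mu_n$ be counting measure on $\{1,\ldots,p\}$ plus $\rho^2\bar N$. Since $E\mu_n=\mu$, the law of large numbers gives $\int e\,\d\mu_n\to\int e\,\d\mu$ for every $e\in L_1(\mu)$. Write $\<\cdot,\cdot\>_n$ and $\|\cdot\|_n$ for the inner product and norm of $L_2(\mu_n)$. Let $J_n$ be the operator \eqref{eq:J} with $\mu_n$ in place of $\mu$. Define
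\begin{align*}
s_n(u)&=\Pn F_1(\vt_n;u)+\gamma(u),&\kappa_n(u,u')&=-\Pn F_2(\vt_n;u,u'),\\
\psi(O,u)&=F_1(\vt_0;u)-\int\kappa(u,u')\rho(u')\,\d N(u'),&z_n(u)&=(\Pn-P)\psi(\cdot,u).
\end{align*}

\begin{lemma}\label{lem:emp}
Under Conditions~\ref{c:smooth} and~\ref{c:info}, the following hold.
\begin{description}
\item[](a) $\|z_n\|_n=O_p(n^{-1/2})$, $\|s_n-z_n\|_n=o_p(n^{-1/2})$ and $\iint(\kappa_n-\kappa)^2\d\mu_n\d\mu_n=o_p(1)$.
\item[](b) $\max_{\U_n}\rho=o_p(n^{1/2})$ and $\max_{\U_n}\rho|s_n|=o_p(1)$.
\item[](c) For each $b\in L_2(\mu)$, $\<b,z_n\>_n-\<b,z_n\>=o_p(n^{-1/2})$ and $\|J_nb-Jb\|_n=o_p(1)$.
\item[](d) $J_n\ge c/2$ with probability tending to one.
\end{description}
\end{lemma}
\begin{proof}
Let $T_n(u)$ be $s_n(u)-z_n(u)$, or $(\Pn-P)r(\cdot,u)$ for some $r$ with $|r|\le CW$. Replacing any one observation by an independent copy $O_0$ changes $T_n(u)$ by at most
\[
O_p(1)\max_{0\le i\le n}W_i/n=o_p(n^{-1/2}),
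\]
uniformly in $u$ and in the observation replaced. In the part of $\|T_n\|_n^2$ that comes from the points of $O_i$, replace $O_i$ by $O_0$ inside $T_n$. This makes $T_n$ independent of those points. Hence
\begin{equation}\label{eq:decouple}
\|T_n\|_n^2\le2Q_n+o_p(1/n),\qquad Q_n\ge0,\quad EQ_n=\int ET_n(u)^2\,\d\mu(u).
\end{equation}
Since $|\psi|\le CW$, the first two claims in (a) follow from \eqref{eq:decouple} and Lemma~\ref{lem:sample}(b) with $G=F_1$. For the third, take $G=F_2$ and replace the two observations that carry $u$ and $u'$. Pairs of points from a single observation can be ignored, because $|\kappa_n|\le\Pn V$ and their total mass is $n^{-2}\sum_i(\int\rho^2\d N_i)^2=o_p(1)$.

The first claim in (b) follows from $\max_{\U_n}\rho\le\max_iX_i$. Every $u\in\U_n$ has $\mu_n\{u\}\ge\rho(u)^2/n$, so
\begin{equation}\label{eq:max}
\max_{\U_n}\rho|T|\le n^{1/2}\|T\|_n
\end{equation}
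for any function $T$. Given $\delta>0$, write $\psi(O,u)=\sum_{k\le m}\alpha_k(O)e_k(u)+r(O,u)$, with $\alpha_k$ and $e_k$ bounded and $\|r\|_{L_2(P\times\mu)}\le\delta$. The finite sum contributes $O_p(n^{-1/2})\max_{\U_n}\rho=o_p(1)$ to $\max_{\U_n}\rho|z_n|$. Its contribution to $\<b,z_n\>_n-\<b,z_n\>$ is
\[
\sum_k(\Pn-P)\alpha_k\int be_k\,\d(\mu_n-\mu)=o_p(n^{-1/2}).
\]
By \eqref{eq:decouple}, the norms of $n^{1/2}(\Pn-P)r$ in $L_2(\mu_n)$ and $L_2(\mu)$ are at most $\delta O_p(1)+o_p(1)$, where the $O_p(1)$ term is uniform in $\delta$. Use \eqref{eq:max}, part (a) and the Cauchy--Schwarz inequality, and let $\delta\to0$. This proves (b) and the first claim in (c).

The remaining claims follow by approximating the kernel, as in \citet{kg}. Choose a symmetric $\kappa^\delta$ within $\delta$ of $\kappa$ in $L_2(\mu\times\mu)$ that is constant on products of cells of a finite partition. Take $1,\ldots,p$ to be cells by themselves. By the law of large numbers for $U$-statistics, $\kappa-\kappa^\delta$ has norm at most $\delta+o_p(1)$ under both $\mu_n\times\mu_n$ and $\mu_n\times\mu$. For the kernel $\kappa^\delta$, the second claim in (c) is the ordinary law of large numbers. The operator with this kernel preserves the step functions and is the identity on their orthogonal complement. On the step functions its matrix converges, and the limit is bounded below by $c-\delta$. Hence $J_n\ge c-2\delta-o_p(1)$. Let $\delta\to0$.
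\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For part (1), parametrize by $\vt=\vt_n+b\mu_n$, so that $\eta\{u\}/\eta_n\{u\}=1+\rho(u)b(u)$. With probability tending to one, $\mathcal N_\epsilon$ lies in the interior of $\Theta\times H$, and on it $\|b\|_n\le C\epsilon$ and $\|b\mu_n\|\le C\|b\|_n$. The gradient of $\ell_n$ in $L_2(\mu_n)$ is
\[
S_n(b)(u)=\Pn F_1(\vt_n+b\mu_n;u)+I(u\in\U)\frac{\gamma(u)}{1+\rho(u)b(u)},
\]
and $S_n(0)=s_n$. The negative Hessian $A_n(b)$ is multiplication by $I(u\in\U)(1+\rho b)^{-2}$ plus the integral operator with kernel $-\Pn F_2(\vt_n+b\mu_n)$. By the bound on $F_3$ and Lemma~\ref{lem:emp}(a),
\begin{equation}\label{eq:hess}
\|A_n(b)-J_n\|\le C\max_{\U_n}|\rho b|+C\|b\|_n+o_p(1)
\end{equation}
in operator norm, uniformly on $\mathcal N_\epsilon$. For small $\epsilon$, Lemma~\ref{lem:emp}(d) gives $A_n(b)\ge c/4$ on this compact convex set. So there is a unique maximizer $\hat b$. Comparing it with $b=0$ gives
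\[
\|\hat b\|_n\le8\|s_n\|_n/c=O_p(n^{-1/2}).
\]

In particular the constraint on $\theta$ is inactive. By the bound on $F_2$ and Lemma~\ref{lem:emp}(b),
\[
\rho S_n(\hat b)=\rho\{s_n+O_p(n^{-1/2})\}-\frac{\rho\hat b}{1+\rho\hat b}=o_p(1)-\frac{\rho\hat b}{1+\rho\hat b}
\]
uniformly on $\U_n$. If $\rho\hat b=\pm\epsilon$ at some point, moving that coordinate towards zero would increase $\ell_n$. Hence $\hat b$ is interior and $S_n(\hat b)=0$. The same display then gives $\max_{\U_n}|\rho\hat b|=o_p(1)$. Integrating the Hessian from $0$ to $\hat b$, and using \eqref{eq:hess} and Lemma~\ref{lem:emp}(a), we obtain
\[
\|J_n\hat b-z_n\|_n=o_p(n^{-1/2}).
\]

Fix $\phi\in L_2(\mu)$ and put $b=J^{-1}\phi$. Almost surely $Jb=\phi$ on the support of $\mu_n$. Lemma~\ref{lem:emp}(c) and the symmetry of $J_n$ give
\begin{equation}\label{eq:lin}
(\hat\vt-\vt_n)\phi=\<\phi,\hat b\>_n=\<b,J_n\hat b\>_n+o_p(n^{-1/2})=\<b,z_n\>+o_p(n^{-1/2}).
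\end{equation}
On $\U$ we have $\int\kappa(\cdot,u)b(u)\d\mu(u)=\phi-b$. Therefore
\[
\<b,z_n\>=(\Pn-P)\left\{\int F_1(\vt_0;u)b(u)\,\d\mu(u)-\int(\phi-b)\rho\,\d N\right\}.
\]
Adding $(\vt_n-\vt_0)\phi=(\Pn-P)\int\phi\rho\,\d N$ gives \eqref{eq:main}. Regularity follows from Le Cam's third lemma. The remainder in \eqref{eq:main} is exactly $\<\phi,\hat b\>_n-\<J^{-1}\phi,z_n\>$. It is linear in $\phi$ and bounded by $O_p(n^{-1/2})(\|\phi\|_n+\<\phi,\phi\>^{1/2})$. The uniform statement follows by applying \eqref{eq:lin} to the lower ends of finitely many small brackets.

For part (2), suppose that $\vt\phi$ has a regular estimator for every bounded $\phi$. We first recall the argument of \citet{vdv91} that
\[
\sup\left\{\left|\int\phi h\,\d\lambda\right|:h\mbox{ bounded},\ P(Bh)^2\le1\right\}<\infty .
\]
If this failed, there would be bounded $h$ with $\int\phi h\,\d\lambda=1$ and $P(Bh)^2$ arbitrarily small. By local asymptotic normality, the laws of the sample under $\vt_0$ and $\vt_0+n^{-1/2}h\lambda$ would be asymptotically as close in total variation as we please. The limit law of the regular estimator would then be invariant under a unit shift, which is impossible.

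The uniform boundedness principle on $L_\infty(\lambda)$ now gives
\begin{equation}\label{eq:ubp}
\left(\int|h|\,\d\lambda\right)^2\le CP(Bh)^2\qquad\mbox{for all bounded }h .
\end{equation}
Since $\eta_0$ has no atoms, there are functions $e_k:\U\to\{-1,1\}$ that tend weakly to zero in $L_2(\eta_0)$. Take $h=e_k\rho_M$ on $\U$ and $h=0$ elsewhere, where $\rho_M=\min(\rho,M)$. The integral operator in \eqref{eq:info} is compact, so its contribution vanishes as $k\to\infty$. Thus
\[
\left(\int\rho_M\,\d\eta_0\right)^2\le C\int\gamma\rho_M^2\,\d\eta_0\le C\int\rho_M\,\d\eta_0 .
\]
Letting $M\to\infty$ proves \eqref{eq:key}. Inequality \eqref{eq:ubp} then extends by continuity to $\mathbb R^p\times L_2(\gamma\eta_0)$, so $B$ is one-to-one there and Condition~\ref{c:info} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inf}]
A change of coordinates gives $\phi^\T\hat A^{-1}\phi=\<\phi,A_n(\hat b)^{-1}\phi\>_n$. By \eqref{eq:hess} and Lemma~\ref{lem:emp}(c) and (d), both $A_n(\hat b)^{-1}\phi$ and $J_n^{-1}\phi$ are within $o_p(1)$ of $J^{-1}\phi$ in $\|\cdot\|_n$. This proves the first claim. It also shows that the Euclidean block $\Sigma_n$ of $J_n^{-1}$ tends to the asymptotic covariance matrix of $n^{1/2}(\hat\theta-\theta_0)$.

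The proof of Theorem~\ref{thm:local} applies with $\theta$ fixed. So the coordinate $\hat b_0$ of $\hat\vt_0$ satisfies $\|\hat b_0\|_n=O_p(n^{-1/2})$ and $\max_{\U_n}|\rho\hat b_0|=o_p(1)$, and $v_n=S_n(\hat b_0)$ vanishes on $\U_n$. Put $d=\hat b-\hat b_0$. By \eqref{eq:hess}, $d=J_n^{-1}v_n+o_p(n^{-1/2})$, whence $\hat\theta-\theta_0=\Sigma_nv_n+o_p(n^{-1/2})$. Expanding about $\hat b$ gives
\[
2n\{\ell_n(\hat\vt)-\ell_n(\hat\vt_0)\}=n\<d,J_nd\>_n+o_p(1)=n(\hat\theta-\theta_0)^\T\Sigma_n^{-1}(\hat\theta-\theta_0)+o_p(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
A strict local maximizer of a concave function is its unique global maximizer, which settles the first case. Assume Condition~\ref{c:global}. A global maximizer $\check\vt=(\check\theta,\check\eta)$ exists by compactness. It suffices to show that any such maximizer lies in $\mathcal N_\epsilon$ with probability tending to one. Write $w=\d\check\eta/\d\eta_n$. Lemma~\ref{lem:sample} gives $\Pn F(\vt_n)\to PF(\vt_0)$ in probability, so comparison with $\vt_n$ yields
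\begin{equation}\label{eq:basic}
\Pn F(\check\vt)-PF(\vt_0)+\int\log w\,\d\bar N\ge o_p(1).
\end{equation}

\emph{Step 1: a uniform law over measures on the observed points.} We show that $(\Pn-P)F(\theta,\eta)=o_p(1)$ uniformly over $\theta\in\Theta$ and $\eta\in H$ carried by $\U_n$. We use Maurey's sampling argument \citep{pisier}. Draw $s$ independent points from $\eta/\eta(\U)$, and let $\eta^s$ give mass $\eta(\U)/s$ to each. By Lemma~\ref{lem:sample}(a), $E|F(\theta,\eta^s)-F(\theta,\eta)|\le CVs^{-1/2}$ for each value of $O$. So some draw satisfies
\[
(\Pn+P)|F(\theta,\eta^s)-F(\theta,\eta)|\le Cs^{-1/2}(\Pn+P)V .
\]
At a further arbitrarily small cost, we may restrict $\theta$ and $\eta(\U)$ to finite grids and replace $F$ by $FI(V\le M)$. With probability tending to one, no observation has more than $n$ points, which leaves at most $Cn^{2s}$ functions. Each is determined by at most $s$ observations. Condition on those observations and apply Hoeffding's inequality to the others. The resulting bound is exponentially small in $n$, so a union bound proves the claim.

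\emph{Step 2: separation in the model.} For $\vt\in\mathcal T$, the Kullback--Leibler divergence is
\[
\mathcal K(\vt)=PF(\vt_0)-PF(\vt)-\int\gamma\log(\d\eta/\d\eta_0)\,\d\eta_0 .
\]
Let $\vt_m=(\theta_m,w_m\eta_0)\in\mathcal T$ have total mass on $\U$ in $(c_1,c_2)$, and suppose that $\mathcal K(\vt_m)\to0$. We show that $\|\vt_m-\vt_0\|\to0$. By Pinsker's inequality and the moment bound, $\int V\,\d|P_{\vt_m}-P|\to0$. With Lemma~\ref{lem:info}, this gives
\begin{equation}\label{eq:intensity}
\int|\gamma_{\vt_m}w_m-\gamma|\,\d\eta_0\to0,\qquad\sup_u|\gamma_{\vt_m}(u)+PF_1(\vt_m;u)|\to0 .
\end{equation}
The $\gamma_{\vt_m}$ are uniformly bounded, so the total masses $\int w_m\d\eta_0$ stay away from zero.

Take a partition from Condition~\ref{c:global}(c) at level $\delta$, and let $u$ and $u'$ share a cell. Move a fraction $t$ of the measure $w_m\eta_0$ to $u$, or alternatively to $u'$. The two resulting values of $PF$ differ by at most $\delta$. By Taylor expansion,
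\[
|PF_1(\vt_m;u)-PF_1(\vt_m;u')|\le C(\delta/t+t),
\]
and we take $t=\delta^{1/2}$. Choose one point from each cell of the partitions at levels $1,1/2,1/3,\ldots$. A diagonal argument on these points shows that any subsequence has a further subsequence along which $\theta_m\to\theta^*$ and $\gamma_{\vt_m}$ converges pointwise to a bounded function $\gamma^*$.

By Condition~\ref{c:global}(b) and \eqref{eq:intensity}, $w_m\to w^*=\gamma/\gamma^*$ in $L_1(\eta_0)$ along this subsequence. The limit is bounded above and away from zero, so $\vt^*=(\theta^*,w^*\eta_0)$ belongs to $\mathcal T$. By \eqref{eq:model}, $\d P_{\vt_m}/\d P\to\d P_{\vt^*}/\d P$ in probability. Hence $P_{\vt^*}=P$, and $\vt^*=\vt_0$ by Condition~\ref{c:global}(a).

\emph{Step 3: transfer from the sample to the model.} Fix $\delta\in(0,1/2)$. Refine a partition from Condition~\ref{c:global}(c) at level $\delta$ so that $\log\gamma$ varies by at most $\delta$ on each cell of positive $\eta_0$-measure. The other cells almost surely contain no observed point and are discarded. Define
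\[
\tilde\eta=(1-\delta)\sum_A\check\eta(A)\,\eta_0(\cdot\mid A)+\delta\eta_0,\qquad\tilde\vt=(\check\theta,\tilde\eta)\in\mathcal T .
\]
Its total mass lies in $(c_1,c_2)$, and its density $\tilde w\ge\delta$ has a constant value $\tilde w_A$ on each cell. By Step 1 and Condition~\ref{c:global}(c),
\begin{equation}\label{eq:Ftransfer}
|\Pn F(\check\vt)-PF(\tilde\vt)|\le C\delta+o_p(1).
\end{equation}

We next compare the logarithmic terms. For a fixed cell $A$, Jensen's inequality and $\bar N=\gamma\eta_n$ give
\[
\int_A\log w\,\d\bar N\le\bar N(A)\left\{\delta+\log\frac{\check\eta(A)}{\eta_n(A)}\right\}\le\bar N(A)\{\log\tilde w_A+C\delta+o_p(1)\}.
\]
Here $\log\tilde w_A$ lies between two constants, and $\bar N(A)\to\int_A\gamma\,\d\eta_0$. Apply this bound to finitely many cells, and let $A'$ be the union of the rest. Jensen's inequality and $\tilde w\ge\delta$ give
\[
\int_{A'}\log w\,\d\bar N\le\bar N(A')\log\frac{C}{\bar N(A')},\qquad-\int_{A'}\gamma\log\tilde w\,\d\eta_0\le C\eta_0(A')\log\frac1\delta .
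\]
Both are at most $\delta+o_p(1)$ once $\eta_0(A')$ is small enough. Therefore
\[
\int\log w\,\d\bar N\le\int\gamma\log\tilde w\,\d\eta_0+C\delta+o_p(1).
\]
Combining this with \eqref{eq:basic} and \eqref{eq:Ftransfer} gives $\mathcal K(\tilde\vt)\le C\delta+o_p(1)$, where $C$ does not depend on $\delta$.

\emph{Step 4: from the divergence to the point masses.} Let $\delta'>0$. By Steps 2 and 3, we can choose $\delta\le\delta'$ so that $\|\tilde\vt-\vt_0\|\le\delta'$ with probability tending to one. In particular $\check\theta\to\theta_0$. From \eqref{eq:basic} and \eqref{eq:Ftransfer} we get $-\int\log w\,\d\bar N\le C\delta'+o_p(1)$. Since $\gamma$ is nearly constant on cells, we also have
\[
\int(w-1)\,\d\bar N=\int\gamma\,\d\check\eta-\int\gamma\,\d\eta_n\le C\delta'+o_p(1).
\]
As $\delta'$ is arbitrary, the non-negative quantity $\int(w-1-\log w)\d\bar N$ is $o_p(1)$. Because $\gamma\ge\gamma_*$, it follows that $\|\check\vt-\vt_n\|=o_p(1)$.

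The constraints defining $\Theta\times H$ are thus inactive with probability tending to one. The likelihood equations, the bound on $F_2$ and Lemma~\ref{lem:emp}(b) give
\[
\gamma(u)/w(u)=-\Pn F_1(\check\vt;u)=\gamma(u)-s_n(u)+o_p(1)=\gamma(u)+o_p(1),
\]
uniformly on $\U_n$. Hence $\max_{\U_n}|w-1|=o_p(1)$, and $\check\vt\in\mathcal N_\epsilon$ with probability tending to one.
\end{proof}

\end{document}
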